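# Brownian Bridge Couplings of Optimal Order for Arbitrarily Weighted Empirical Processes and for Virtual Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the empirical process of a random sample of size $N$ from a continuous distribution, weighted by arbitrary real numbers $d_1,\dots,d_N$ whose squares sum to one. We determine, up to an absolute constant $C$, how closely it can be coupled with a Brownian bridge in the uniform norm. For an explicit function $R_p(d)$ of the weights and all $p\ge1$, the error of every coupling is at least $R_p(d)/C$ with probability at least $e^{-p}$. Conversely, the error of one coupling exceeds $CR_p(d)$ with probability at most $e^{-p}$, simultaneously for all $p\ge1$. This gives the order of the Prokhorov distance and of every $L^p$ Wasserstein distance, $1\le p<\infty$, for every weight vector. We evaluate $R_p$ for the multinomial weights of Csörgő's virtual resampling with $m$ draws, outside an event whose probability vanishes as $n=\min(m,N)\to\infty$. Given the weights, and for a fixed centering parameter, the least mean error is of order $n^{-1/2}\log n$, with no relation required between $m$ and $N$.

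## 1. Introduction

Suppose that $X_1,\dots,X_N$ is a random sample from a continuous distribution function $F$, so that the $U_i:=F(X_i)$ are independent and uniform on $(0,1)$. For real weights $d=(d_1,\dots,d_N)$ with $\sum_i d_i^2=1$, define the weighted empirical process
$$\beta_d(t):=\sum_{i=1}^N d_i\big(\mathbf 1(U_i\le t)-t\big),\qquad 0\le t\le1. \tag{1.1}$$
It converges weakly to a Brownian bridge as $\max_i|d_i|\to0$ (cf. Corollary 2.2.2 in Koul (2002)).

Csörgő (2018) applied this fact to virtual resampling. One draws $m$ indices from $\{1,\dots,N\}$ uniformly with replacement, independently of the data, and lets $w_i$ be the multiplicity of $i$. For $\theta\in\mathbb R$, put
$$d_i(\theta):=\frac{w_i/m-\theta/N}{\big(\sum_j(w_j/m-\theta/N)^2\big)^{1/2}}. \tag{1.2}$$
On the uniform scale, his two families of processes are $\beta^{(3)}_{m,N}(\cdot,\theta):=\beta_{d(\theta)}$ and
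$$\tilde\beta^{(3)}_{m,N}(t,\theta):=\sqrt{\frac{Nm}{N+m(1-\theta)^2}}\ \sum_{i=1}^N\Big(\frac{w_i}{m}-\frac{\theta}{N}\Big)\big(\mathbf 1(U_i\le t)-t\big). \tag{1.3}$$
The values $\theta=1$ and $\theta=0$ lead to confidence bands for the sample and population distribution functions, respectively. His Theorem 1 states that, given the weights, both processes converge weakly to a Brownian bridge, in probability, when $m,N\to\infty$ and $m=o(N^2)$.

We ask how far these conclusions can be strengthened. For given weights, how small can the uniform distance between $\beta_d$ and a Brownian bridge be made, and how light can its tail be? We answer both questions up to absolute constants, with no assumption on $d$.

For equal weights, Komlós, Major and Tusnády (1975) obtained the optimal rate $N^{-1/2}\log N$, with an exponential tail. That rate was established for the bootstrapped empirical process by Csörgő, Horváth and Kokoszka (2000), and for i.i.d. multipliers with an exponential moment by Horváth, Kokoszka and Steinebach (2000). These two results concern the joint law of the data and the weights. For fixed weights, Shorack (1991) gave embeddings with rate exponents below $1/4$, under a moment condition (cf. also Einmahl and Mason (1992)).

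For partial sums of independent variables, Sakhanenko (1984) proved an exponential inequality with explicit dependence on their distributions. Related couplings are due to Chatterjee (2012), Bhattacharjee and Goldstein (2016) and Ye and Austern (2025), and random halving with Rademacher signs is used with fourth moment bounds by Fang, Su, Wang and Wang (2026). To our knowledge, matching bounds for each weight vector in (1.1), over the whole upper tail, have not been published.

**Remark 1.1.** An analogue of Sakhanenko's inequality for $\beta_d$ is one step of our proof (cf. Lemma 4.2). It does not settle the problem, since it can overstate the optimal tail by a power of $N$, even for the weights (1.2) (cf. Remark 3.1). Our constructions at different probability levels set aside different groups of large weights. We merge them into one coupling via Kantorovich duality and Gaussian isoperimetry.

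**Notations.** The letters $c,C,C_1,\dots$ denote positive absolute constants, and $x\asymp y$ means $cy\le x\le Cy$. The uniform norm is $\|\cdot\|$, the standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$. A *coupling* is a joint law of $(U_1,\dots,U_N)$ and a Brownian bridge $B$. Its *error* is $\Delta:=\|\beta_d-B\|$. For $1\le p<\infty$ we put
$$W_p(d):=\inf\,(E\Delta^p)^{1/p},\qquad \pi(d):=\inf\{\varepsilon:\ P(\Delta>\varepsilon)\le\varepsilon\ \text{for some coupling}\},$$
the first infimum being over all couplings. These are the Wasserstein distance and the coupling form of the Prokhorov distance. Also,
$$\delta:=\max_i|d_i|,\qquad \ell:=\log(1/\delta),\qquad \kappa(d):=\inf\Big\{k>0:\ \sum_i d_i^2e^{|d_i|/k}\le2\Big\}.$$

Section 2 states the results for arbitrary weights, and Section 3 those for virtual resampling. The proofs are in Section 4.

## 2. Optimal couplings of weighted empirical processes

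For $q\ge1$, let $\rho_q$ be the root $r>0$ of
$$\sum_{i=1}^N\log\Big(1+q\,d_i^2\,e^{q|d_i|/r}\Big)=2q. \tag{2.1}$$
The root exists and is unique, since the left side decreases continuously from $\infty$ to a limit that is at most $q$. The form of (2.1) is modelled on the moment estimates of Latała (1997). Define
$$\tau_q:=\sum_{i=1}^N d_i^2\min\big(\sqrt q,\ q|d_i|\big),\qquad \Gamma_q:=\rho_q+\tau_q,\qquad R_p(d):=\Gamma_{p+\ell}. \tag{2.2}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $N\ge1$ and every $d\in\mathbb R^N$ with $\sum_i d_i^2=1$.*

*(a) Every coupling satisfies*
$$P\big(\Delta\ge R_p(d)/C\big)\ge e^{-p}\qquad\text{for all }p\ge1. \tag{2.3}$$

*(b) There is a coupling, not depending on $p$, whose error $\Delta_0$ satisfies*
$$P\big(\Delta_0>CR_p(d)\big)\le e^{-p}\qquad\text{for all }p\ge1. \tag{2.4}$$

**Remark 2.1.** The two terms of $\Gamma_q$ reflect opposite obstructions. Weights of one sign may cluster in a short interval and make $\beta_d$ move faster than $B$ can, which accounts for $\rho_q$. On the other hand, $B$ may make a high excursion that the bounded summands of $\beta_d$ cannot follow. This accounts for $\tau_q$ whenever it is much larger than $\rho_q$.

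**Corollary 2.1.** *For all $p\ge1$,*
$$W_p(d)\asymp(E\Delta_0^p)^{1/p}\asymp R_p(d).$$
*Moreover, if $\Delta$ is the error of any other coupling, then $P(\Delta_0>Cx)\le e\,P(\Delta\ge x)$ for all $x>0$.*

On the real line, the quantile coupling minimizes all $L^p$ errors at once. Corollary 2.1 gives a counterpart of this for $\beta_d$, up to constants. In fact, one-dimensional distributions determine the answer. Let $W_q^{(t)}(d)$ be the $L^q$ Wasserstein distance between the laws of the real variables $\beta_d(t)$ and $B(t)$.

**Corollary 2.2.** *For all $p\ge1$,*
$$W_p(d)\asymp\sup_{0\le t\le1}W^{(t)}_{p+\ell}(d).$$

At $p=1$ the answer simplifies, and at no level can any weights beat equal ones in order.

**Corollary 2.3.** *We have*
$$\pi(d)\asymp W_1(d)\asymp\kappa(d)\log(e/\delta). \tag{2.5}$$
*Also, for all $p\ge1$,*
$$R_p(d)\ge c\Big(\frac{\log N}{\sqrt N}+\min\Big(\sqrt p,\frac p{\sqrt N}\Big)\Big), \tag{2.6}$$
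*and equal weights attain this order.*

## 3. Optimal couplings under virtual resampling

Let $m,N\ge2$, write $P_w$ for the law of the multinomial weights, and put
$$n:=\min(m,N),\qquad v:=\frac{N}{N+m(1-\theta)^2},\qquad b:=\sqrt{v/n}.$$
Asymptotically, $v$ is the share of the variance in (1.3) that is due to resampling. Define
$$\Psi_p:=\frac{\log N}{\sqrt N}+\min\Big(\sqrt p,\frac p{\sqrt N}\Big)+b\min\Big(n,\frac{p+\log(n/v)}{\log(e/v)}\Big)+v\min(\sqrt p,\ pb). \tag{3.1}$$
All distances in this section are computed with the weights held fixed.

**Theorem 2.** *There is an event $G_{m,N}$, determined by the weights, with $P_w(G_{m,N})\ge1-C/\log n$, on which*
$$W_p(d(\theta))\asymp R_p(d(\theta))\asymp\Psi_p\qquad\text{for all }\theta\in\mathbb R\text{ and }p\ge1. \tag{3.2}$$
*On the same event, the infimum over couplings of $\big(E\|\tilde\beta^{(3)}_{m,N}(\cdot,\theta)-B\|^p\big)^{1/p}$ is also $\asymp\Psi_p$.*

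For a given $\theta$, we may use the coupling of Theorem 1(b) for each value of the weights. The resulting Brownian bridge is independent of the weights.

**Corollary 3.1.** *On $G_{m,N}$, for all $p\ge1$, the conditional $L^p$ Wasserstein distance of either $\beta^{(3)}_{m,N}(\cdot,\theta)$ or $\tilde\beta^{(3)}_{m,N}(\cdot,\theta)$ from a Brownian bridge is of order*
$$\min\Big(\sqrt p,\ \frac{p+\log n}{\sqrt n}\Big),$$
*with constants depending only on $\theta$.*

Thus Theorem 1 of Csörgő (2018) holds without the assumption $m=o(N^2)$. It holds at the rate $n^{-1/2}\log n$, and no coupling gives a better rate.

**Remark 3.1.** When $\theta$ varies with $N$, the optimal tail need not be exponential. For $m=\lceil\sqrt N\rceil$ and $\theta=N^{1/3}$, we have $v\asymp N^{-1/6}$ and $b\asymp N^{-1/3}$. Hence, for large $N$, on $G_{m,N}$,
$$W_p(d(\theta))\asymp\begin{cases}N^{-1/3},&1\le p\le\log N,\\ N^{-1/3}p/\log N,&\log N\le p\le\sqrt N\log N,\\ N^{1/6},&\sqrt N\log N\le p\le N^{2/3},\\ \min(\sqrt p,\ p/\sqrt N),&p\ge N^{2/3}.\end{cases}$$
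The mean error carries no logarithm. At $p=N^{2/3}$, the exponential inequality of Lemma 4.2 gives only $N^{1/3}/\log N$, while the true order is $N^{1/6}$.

## 4. Proofs

Besides the Berry–Esseen and Hoeffding inequalities, we use the following four known results. Throughout, the $\varepsilon_i$ are independent symmetric signs.

**(A)** (Pinelis (1994).) If $\sum a_i^2\le1$ and $x>0$, then $P(\sum\varepsilon_ia_i\ge x)\le(2e^3/9)\,\bar\Phi(x)$.

**(B)** (Borell (1975).) If $\psi$ is 1-Lipschitz for $\|\cdot\|$ and $s>0$, then
$$\Phi^{-1}\big(P(\psi(B)\le r+s)\big)\ge\Phi^{-1}\big(P(\psi(B)\le r)\big)+2s.$$
The factor 2 comes from $\sup_t\operatorname{Var}B(t)=1/4$.

**(C)** (Kantorovich duality; Theorem 5.10 in Villani (2009).) Let $\mu,\gamma$ be probability measures on Polish spaces, and let $\mathsf c$ be a nonnegative lower semicontinuous cost. The least expected cost over couplings is attained. It equals the supremum of $\int g\,d\mu-\int f\,d\gamma$ over bounded continuous $g,f$ with $g(u)-f(y)\le\mathsf c(u,y)$.

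**(D)** (Joag-Dev and Proschan (1983).) If labeled points are placed independently in cells, then two nondecreasing functions of the contents of two different cells have nonpositive covariance.

We also use the elementary bounds
$$P(\|\beta_d\|>x)\le4e^{-x^2/2},\qquad P(\|B\|>x)\le4e^{-x^2/2}. \tag{4.1}$$
Indeed, $\beta_d(t)/(1-t)$ is a martingale on $[0,1/2]$ with terminal value $\sum\varepsilon_id_i$. Doob's inequality for its exponential bounds the supremum on $[0,1/2]$, and time reversal handles $[1/2,1]$. The same argument applies to $B$.

We state four lemmas, deduce our results from them, and then prove them.

**Lemma 4.1.** *Let $q\ge1+\ell$, $r:=\rho_q$, $k:=r/q$, and*
$$H:=\{i:\ qd_i^2e^{|d_i|/(2k)}>1\},\qquad V:=\sum_i d_i^2\,\mathbf 1(qd_i^2>1).$$
*Then:*

*(i) $\delta/4\le r\le\min\big(2\sqrt q,\ 3q\delta/2,\ q\kappa(d)\big)$, and $\Gamma_{aq}\le a\Gamma_q$ for $a\ge1$.*

*(ii) $\sum_{i\in H}|d_i|\le4r$ and $\sum_{i\notin H}d_i^2e^{|d_i|/(2k)}\le3$.*

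*(iii) $\sqrt q\sum_{i\in H}d_i^2\le4\Gamma_q$ and $\Gamma_q\le11r+\sqrt q\,V$.*

**Lemma 4.2.** *For every $\kappa\ge\kappa(d)$, there is a coupling with*
$$P\big(\Delta>C\kappa\,(x+\log_+(1/\kappa))\big)\le e^{-x},\qquad x\ge1.$$

**Lemma 4.3.** *Let $0<\varepsilon\le1$. For integers $j\ge1$, let $r_j$ be the infimum of those $r$ for which some coupling has $P(\Delta>r)\le\varepsilon e^{-2j-3}$. Then one coupling satisfies $P(\Delta>r_j+2\varepsilon)\le e^{-j}$ for all $j\ge1$.*

**Lemma 4.4.** *Put $z_i:=\sqrt{n/m}\,(w_i-m/N)$ and $t_*:=1+\frac14\log(N/n)$. For $0<\varepsilon\le1/2$, with probability at least $1-C/(\varepsilon^2\log n)$,*
$$\Big|\frac1n\sum_i z_i^2-1\Big|\le\varepsilon\sqrt{\frac{\log N}N},\qquad \sum_i z_i^2e^{t_*|z_i|}\le Cne^{t_*},\qquad\sum_i|z_i|\le2n. \tag{4.2}$$

### Proof of Theorem 1(a)

Fix a coupling and $p\ge1$. Put $q:=p+\ell$ and use the notation of Lemma 4.1.

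*Step 1: $P(\Delta\ge cr)\ge e^{-p}$.* We compare short increments, following the idea of Bártfai (1966) and Erdős and Rényi (1970).

The indices with $|d_i|\le k/4$ contribute at most $qe^{1/4}<4q/3$ to (2.1). After replacing $(d,B)$ by $(-d,-B)$ if necessary, the set $S:=\{i:d_i>k/4\}$ therefore contributes at least $q/3$. For a small absolute constant $\eta>0$, put
$$A:=2+4\log(2/\eta),\qquad h:=\eta qk^2,\qquad y:=\frac r{3A},\qquad D:=\frac1{9A^2\eta}.$$
Then $y^2/h=Dq$, and $D\to\infty$ as $\eta\to0$. Lemma 4.1(i) gives $h\le4\eta$ and $h\le3\eta q\delta^2$.

Almost surely $\beta_d$ has a jump of size $\delta$, so $\Delta\ge\delta/2$. We may thus assume that $y\ge8\delta$.

For $j\le\lfloor1/h\rfloor$, let
$$I_j:=((j-1)h,jh],\qquad Y_j:=\sum_{i\in S}d_i\mathbf 1(U_i\in I_j).$$
The cumulant generating function of $Y_j$ is $K(\lambda)=\sum_{i\in S}\log(1+h(e^{\lambda d_i}-1))$. For $x\ge1/4$ we have $x^2e^x\le e^{2x}\le\eta(e^{Ax}-1)$. Taking $x=d_i/k$ gives $K(A/k)\ge q/3$, and hence $K'(A/k)\ge y$ by convexity. On the other hand, for small $\eta$,
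$$K'(0)=EY_j\le4h/k=4\eta r\le y/8. \tag{4.3}$$

Choose $\lambda\in(0,A/k]$ with $K'(\lambda)=y$. Under the exponential tilt by $\lambda$, the variable $Y_j$ has mean $y$ and variance at most $\delta y$. It therefore lies in $[y/2,3y/2]$ with tilted probability at least $1/2$. Since $K(\lambda)\ge0$ and $\lambda y\le q/3$,
$$P(Y_j\ge y/2)\ge\tfrac12e^{-q/2}. \tag{4.4}$$
The expected number $\mu$ of indices $j$ with $Y_j\ge y/2$ thus satisfies
$$\mu\ge\frac{e^{-q/2}}{4h}\ge\frac{e^{-q/2+2\ell}}{12\eta q}\ge10e^{-p}.$$
By (D) and the second moment method, such an index exists with probability at least $\mu/(1+\mu)\ge2e^{-p}$.

Condition on $(U_i)_{i\in S}$ and take the first such $j$. The terms with $i\notin S$ contribute to the increment of $\beta_d$ on $I_j$ a centered variable of variance at most $h$. It exceeds $y/8$ in modulus with probability at most $64/D\le0.01$. Otherwise, by (4.3), the increment of $\beta_d$ on $I_j$ is at least $y/4$.

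Next, $1/h=Dq/y^2\le De^{3q}$. Hence the probability that some increment of $B$ on the intervals $I_j$ exceeds $y/8$ in modulus is at most
$$2De^{3q}e^{-Dq/128}\le0.01e^{-q} \tag{4.5}$$
for small $\eta$. Consequently $P(\Delta\ge y/16)\ge1.98e^{-p}-0.01e^{-q}\ge e^{-p}$.

*Step 2.* Let $C_1$ be large. If $\sqrt q\,V<C_1r$, then Step 1 and Lemma 4.1(iii) give (2.3). So assume that $\sqrt q\,V\ge C_1r$, which implies $\Gamma_q\le2\sqrt q\,V$.

The indices counted in $V$ belong to $H$, so $\sqrt V\le4r$ and therefore $qV\ge(C_1/4)^2$. Also $q\delta^2>1$, whence $\ell\le q/2$ and $p\ge q/2$. Thus $pV$ and $p$ are both large. We have
$$2\beta_d(1/2)\le4r+\xi,\qquad \xi:=\sum_{i:\,qd_i^2\le1}\varepsilon_id_i,\qquad\operatorname{Var}\xi=1-V.$$
Since $1-V/4\ge(1+V/4)\sqrt{1-V}$, result (A) yields
$$P\big(\xi\ge\sqrt p\,(1-V/4)\big)\le C\bar\Phi\big(\sqrt p\,(1+V/4)\big)\le Ce^{-pV/4}\bar\Phi(\sqrt p)\le\tfrac12\bar\Phi(\sqrt p).$$
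But $2B(1/2)$ is standard normal. Hence, with probability at least $\frac12\bar\Phi(\sqrt p)\ge e^{-p}$,
$$2B(1/2)-2\beta_d(1/2)\ge\sqrt p\,V/4-4r\ge\sqrt q\,V/8. \tag{4.6}$$
This proves (2.3). $\square$

### Proof of Theorem 1(b)

We first show that for each $q\ge1+\ell$, some coupling, depending on $q$, satisfies
$$P(\Delta>C\Gamma_q)\le e^{-q}. \tag{4.7}$$
Let $\sigma^2:=\sum_{i\notin H}d_i^2$. If $\sigma^2\le1/2$, then $\sqrt q\le8\Gamma_q$ by Lemma 4.1(iii), and (4.1) gives (4.7) for any coupling.

Otherwise put $d':=(d_i/\sigma)_{i\notin H}$. Lemma 4.1(ii) and Jensen's inequality give $\sum d_i'^2e^{|d_i|/(6k)}\le6^{1/3}<2$, so $\kappa(d')\le9k$. Couple $\beta_{d'}$ with $B$ by Lemma 4.2, with $\kappa=9k$, and adjoin independent $U_i$, $i\in H$. Then
$$\Delta\le4r+\|\beta_{d'}-B\|+(1-\sigma^2)\|B\|.$$
As $k\ge\delta/(4q)$, we have $\log_+(1/k)\le Cq$. The second term is therefore at most $Cr$, except with probability $e^{-q-1}$. By (4.1) and Lemma 4.1(iii), the third is at most $C\Gamma_q$, except with probability $e^{-q-1}$. This proves (4.7).

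Now take the coupling of Lemma 4.3 with $\varepsilon=\delta$. Given $p\ge1$, put $j:=\lceil p\rceil$ and $q:=p+\ell$. Since $\delta e^{-2j-3}\ge e^{-7q}$, (4.7) and Lemma 4.1(i) give
$$r_j+2\delta\le C\Gamma_{7q}+8\rho_q\le C\Gamma_q.$$
This proves (2.4). $\square$

### Proofs of Corollaries 2.1–2.3

*Corollary 2.1.* By (2.3), $W_p\ge cR_p$. Lemma 4.1(i) gives $R_{ap}\le aR_p$, so $P(\Delta_0>CaR_p)\le e^{-ap}$ for $a\ge1$. Integration yields $E\Delta_0^p\le2(CR_p)^p$.

For the last assertion, we may assume that $\alpha:=P(\Delta\ge x)<1/e$. If $p\ge1$ and $e^{-p}>\alpha$, then (2.3) forces $R_p<Cx$, and hence $P(\Delta_0>C^2x)\le e^{-p}$. Now let $e^{-p}\downarrow\alpha$.

*Corollary 2.2.* With $q=p+\ell$, we have $W_q^{(t)}\le W_q\le C\Gamma_{q+\ell}\le C\Gamma_q$. For the converse, we follow the cases in the proof of Theorem 1(a).

In the case of Step 2, (4.6) uses only the laws at $t=1/2$, and gives $W_q^{(1/2)}\ge c\Gamma_q$. Otherwise $\Gamma_q\le Cy$. If $y\ge8\delta$, the estimates (4.3)–(4.5), applied to $I_1$ alone, show that any coupling of the laws at $t=h$ has error at least $y/8$ with probability at least $0.4e^{-q/2}$. Thus $W_q^{(h)}\ge cy$.

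If $y<8\delta$, take $t:=\eta\delta^2/q\ge\eta e^{-3q}$. The point with the largest weight falls in $[0,t]$ with probability $t$. Chebyshev's inequality for the other terms then gives $P(|\beta_d(t)|\ge\delta/2)\ge t/2$. On the other hand, for small $\eta$,
$$P(|B(t)|>\delta/4)\le2e^{-q/(32\eta)}\le t/4.$$
Hence $W_q^{(t)}\ge(\delta/4)(t/4)^{1/q}\ge c\delta\ge cy$.

*Corollary 2.3.* Take $q=1+\ell=\log(e/\delta)$. We have $\rho_q\le q\kappa(d)$ and $\tau_q\le q\sum|d_i|^3\le q\kappa(d)$. Conversely, by Lemma 4.1,
$$\sum_i d_i^2e^{|d_i|/(4k)}\le3+4r\delta e^q\le3+6eq\delta<20.$$
Jensen's inequality gives $\kappa(d)\le20k$, and so $W_1\asymp R_1\asymp q\kappa(d)$.

Next, (2.4) with $p=1+\ell$ gives $\pi(d)\le CR_1$, because $R_{1+\ell}\le2R_1$ and $e^{-1-\ell}\le4R_1$. Also, (2.3) gives $\pi(d)\ge\min(1/e,cR_1)$, while $R_1\le\frac52q\delta\le\frac52$. This proves (2.5).

Now let $q=p+\ell$. The weights with $d_i^2\ge1/(2N)$ carry at least half of $\sum d_i^2$, so
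$$\tau_q\ge\tfrac12\min\big(\sqrt q,\ q/\sqrt{2N}\big).$$
If $\delta\le N^{-1/4}$, then $\ell\ge\frac14\log N$ and (2.6) follows. Otherwise, the logarithmic term in (2.6) is supplied by $\rho_q\ge\delta/4$. For equal weights, Lemma 4.1(i) gives $\Gamma_q\le C\min(\sqrt q,q/\sqrt N)$ with $q=p+\frac12\log N$, which matches (2.6). $\square$

### Proofs of Theorem 2 and Corollary 3.1

Let $G_{m,N}$ be the event (4.2). The small absolute constant $\varepsilon$ is chosen at the end, and the other constants do not depend on it. Direct calculation gives
$$d_i(\theta)=d_i^\circ+\bar d,\qquad d_i^\circ:=\frac{bz_i}{\chi},\qquad\chi^2:=1+v\Big(\frac1n\sum_i z_i^2-1\Big)\in\Big[\frac12,\frac32\Big].$$
Here $\bar d$ is the mean weight, so $|\bar d|\le N^{-1/2}$. Also $\tilde\beta^{(3)}_{m,N}=\chi\beta^{(3)}_{m,N}$.

By (4.2) and Jensen's inequality,
$$\sum_i z_i^2e^{t|z_i|}\le e^{C_2t}\sum_i z_i^2,\qquad0\le t\le t_*. \tag{4.8}$$
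In particular, $\sum|z_i|^3+\sum z_i^4\le Cn$. The indices with $|z_i|<1/8$ contribute at most $n/4$ to $\sum z_i^2\ge n/2$. By the Cauchy–Schwarz inequality, at least $cn$ indices therefore have $|z_i|\ge1/8$, and hence $|d_i^\circ|\ge b/10$. If $b\ge20/\sqrt N$, these indices have $|d_i|\ge b/20$. Since always $\delta\ge N^{-1/2}$, in every case
$$\ell\le\min\big(\log N,\ 3+\log(n/v)\big). \tag{4.9}$$
Put $q:=p+\ell$.

*Lower bound.* The first two terms of (3.1) are covered by (2.6). If $b<20/\sqrt N$, they dominate the other two, since then
$$b\log(n/v)=b\log(b^{-2})\le C\frac{\log N}{\sqrt N},\qquad b\min(n,p)+v\min(\sqrt p,pb)\le C\min\Big(\sqrt p,\frac p{\sqrt N}\Big).$$

Otherwise there are $n'\ge cn$ weights of modulus at least $b':=b/20$. This gives $\tau_q\ge cv\min(\sqrt p,pb)$. Moreover, (2.1) gives $n'\log(1+qb'^2e^{qb'/\rho_q})\le2q$. Using $e^x-1\le xe^x$, we obtain
$$\frac{qb'}{\rho_q}\le\frac{2q}{n'}+\log\frac2{n'b'^2},\qquad\text{so that}\qquad\rho_q\ge cb\min\Big(n,\frac q{\log(e/v)}\Big).$$
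If $\delta\le\sqrt b$, then $\ell\ge\frac14\log(n/v)$, and this covers the third term of (3.1). If $\delta>\sqrt b$, we use in addition $\rho_q\ge\delta/4\ge cb\log(n/v)$.

*Upper bound.* Put $k_0:=C_3\big(N^{-1/2}+b/\log(e/v)\big)$, with $C_3$ large, and $t:=3b/k_0$. Then
$$t\le\frac3{C_3}\min\big(\sqrt{vN/n},\ \log(e/v)\big)\le\frac3{C_3}\log\frac{eN}n\le t_*.$$
Since $|d_i|\le2\max(|d_i^\circ|,|\bar d|)$ and $\sum(d_i^\circ)^2\le3v$, (4.8) yields
$$\sum_i d_i^2\big(e^{|d_i|/k_0}-1\big)\le12v\big((e/v)^{3C_2/C_3}-1\big)+4\big(e^{2/C_3}-1\big)\le1.$$
In the last step we used $x^a-1\le ax$ for $x\ge1$ and $0\le a\le1$. Thus $\kappa(d)\le k_0$ and $\rho_q\le qk_0$.

We also have $\rho_q\le r_0:=5q/\sqrt N+4\sum|d_i^\circ|$. Indeed, at $r=r_0$, the $i$th term of (2.1) is at most $\frac32qd_i^2$ if $|d_i^\circ|\le N^{-1/2}$, and at most $qd_i^2+2q|d_i^\circ|/r_0$ otherwise.

Now $\sum|d_i^\circ|\le3nb$, $\sum|d_i^\circ|^3\le Cvb$ and $\rho_q\le2\sqrt q$. Combining these bounds, we get
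$$\Gamma_q\le C\Big\{\min\Big(\sqrt q,\frac q{\sqrt N}\Big)+b\min\Big(n,\frac q{\log(e/v)}\Big)+v\min(\sqrt q,qb)\Big\}.$$
Each minimum is subadditive in $q=p+\ell$. By (4.9), $v\ell\le Cn$, and also $v\le1/\log(e/v)$, so $vb\ell$ is at most a constant times the third term of (3.1). Using (4.9) in the other two terms as well, we obtain $\Gamma_q\le C\Psi_p$. Together with Corollary 2.1, this proves (3.2).

By (4.1), passing to $\tilde\beta^{(3)}_{m,N}$ changes the $L^p$ error of any coupling by at most
$$C|\chi-1|\sqrt p\le C\varepsilon\sqrt{p\log N/N}\le C\varepsilon\Psi_p.$$
Taking $\varepsilon$ small completes the proof of Theorem 2.

As to Corollary 3.1, if $m\ge N$, then $b\le N^{-1/2}$ and the first two terms of (3.1) dominate. If $m\le N$, then $(1+(1-\theta)^2)^{-1}\le v\le1$, and the last two terms dominate and have the stated order. $\square$

### Proof of Lemma 4.1

(i) The largest term of (2.1) gives $q\delta/r\le2q-\log(q\delta^2)\le4q$. The bounds $r\le q\kappa(d)\le q\delta/\log2$ follow from $\log(1+x)\le x$. The bound $r\le2\sqrt q$ follows from $\log(1+x^2e^{x/2})\le2x^2$ for $x\ge0$. Finally, $\log(1+ax)\le a\log(1+x)$ gives $\rho_{aq}\le a\rho_q$, and clearly $\tau_{aq}\le a\tau_q$.

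(ii) The $i$th term of (2.1) is at least $|d_i|/(2k)$ for $i\in H$. It is at least $(\log2)\,qd_i^2e^{|d_i|/(2k)}$ for $i\notin H$.

(iii) If $qd_i^2>1$, the $i$th term of $\tau_q$ is $\sqrt q\,d_i^2$. Otherwise it is $q|d_i|^3$, and $q|d_i|^3\le\sqrt q\,d_i^2\le|d_i|$. Hence $\sqrt q\sum_{i\in H}d_i^2\le\tau_q+4r$, and
$$\tau_q\le\sqrt q\,V+4r+q\sum_{i\notin H}|d_i|^3\le\sqrt q\,V+10r.\qquad\square$$

### Proof of Lemma 4.2

We use the dyadic scheme of Komlós, Major and Tusnády (1975) (cf. also Bretagnolle and Massart (1989)). We add a rule that removes large weights wherever they become too crowded.

*Step 1: one Rademacher sum.* Let $\xi=\sum\varepsilon_ia_i$, $Q:=\sum a_i^2>0$ and $L:=\sum|a_i|^3$. Under the quantile coupling of $\xi$ with a standard normal $Z$, almost surely,
$$|\xi-\sqrt QZ|\le C\min\Big(\frac LQ(1+Z^2),\ \sqrt Q\,(1+|Z|)\Big). \tag{4.10}$$
This is an inequality of Tusnády type, and the argument is standard (cf. Mason and Zhou (2012)). We include it for completeness.

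By scaling and symmetry, assume that $Q=1$ and $Z=z>0$. Then $\xi\ge0$, and $\xi\le x$ holds exactly when $P(\xi>x)\le\bar\Phi(z)$. Hoeffding's inequality gives $\xi\le C(1+z)$. This proves the second bound, and also the first unless $L(1+z)$ is small.

Let $K(h):=\sum\log\cosh(ha_i)$ for $h\ge0$. Then
$$K(h)=h^2/2+O(Lh^3),\qquad K'(h)=h+O(Lh^2),\qquad K''(h)=1+O(Lh).$$
Put $M(x):=e^{x^2/2}\bar\Phi(x)$. For $x\ge0$, we have $M(x)\ge c/(1+x)$ and $|(\log M)'(x)|\le1$. For $L(1+h)\le c$, exponential tilting and the Berry–Esseen inequality thus give
$$P(\xi>K'(h))=e^{K(h)-hK'(h)}\Big\{M\big(h\sqrt{K''(h)}\big)+O(L)\Big\}=\bar\Phi(h)\,e^{O(L(1+h)^3)}.$$

Let $h_\pm:=z\pm C_4L(1+z)^2$, with $C_4$ large and $C_4L(1+z)\le1$. Since $-(\log\bar\Phi)'(x)\ge(1+x)/3$ for $x\ge0$, the last display yields $\xi\le K'(h_+)$, and also $\xi>K'(h_-)$ if $h_-\ge0$. If $h_-<0$, then $\xi\ge h_-$ trivially. This proves (4.10).

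*Step 2: the construction.* Put $a_i:=d_i/(10\kappa)$ and $T:=(10\kappa)^{-2}$, so that $\sum a_i^2=T$ and $\sum a_i^2e^{10|a_i|}\le2T$. If $T<2$, any coupling works by (4.1). Otherwise put $s_j:=2^{-j}T$, and choose $J\ge1$ with $1\le s_J<2$. For integers $\nu\ge1$, say that $i$ is of *class $\nu$* if $\nu<|a_i|\le\nu+1$. There are at most $Te^{-9\nu}$ such indices.

To each dyadic interval $I$ of length $2^{-j}$, $j\le J$, we attach a set $S_I$ of retained indices. At the root, all indices are retained. For $I$ of level $j\ge1$, the candidates are the indices retained by its parent for which $U_i\in I$. If more than $s_je^{-\nu}$ candidates are of class $\nu$, then all candidates of that class are *removed at $I$*. The remaining candidates form $S_I$.

Thus $S_I$ has at most $s_je^{-\nu}$ members of class $\nu$. With $Q_I:=\sum_{i\in S_I}a_i^2$, this gives
$$\sum_{i\in S_I,\ |a_i|>1}a_i^4\le Cs_j,\qquad\sum_{i\in S_I}\big(|a_i|^3+a_i^4\big)\le C(Q_I+s_j). \tag{4.11}$$

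For $I$ of level $j<J$, let $\xi_I:=\sum_{i\in S_I}\varepsilon_{i,j}a_i$, where $\varepsilon_{i,j}$ is $1$ or $-1$ according as $U_i$ lies in the left or right half of $I$. Give each $I$ an independent auxiliary uniform variable. Let $\mathcal G_j$ be generated by the first $j$ binary digits of all the $U_i$ and the auxiliary variables of levels below $j$.

Given $\mathcal G_j$, the $\xi_I$ of level $j$ are independent Rademacher sums. Let $Z_I$ be the standard normal variable coupled with $\xi_I$ by the conditional quantile transform, with the auxiliary variable used to split atoms. All the $Z_I$ are then independent.

Let $\Lambda_I$ be the tent function on $I$ of height $1/2$. For $I$ of level $J$, let the $B_I$ be further independent Brownian bridges, transferred to $I$ by an affine change of time and equal to zero off $I$. Lévy's construction shows that
$$\sqrt T\,B:=\sum_{j<J}\ \sum_{|I|=2^{-j}}\sqrt{s_j}\,Z_I\Lambda_I+\sum_{|I|=2^{-J}}\sqrt{s_J}\,B_I$$
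defines a Brownian bridge $B$. This is our coupling.

*Step 3: the error along a branch.* For $u\in I=(l,l+|I|]$, put
$$\phi_I(u,t):=\Big(\mathbf 1(u\le t)-\frac{t-l}{|I|}\Big)\mathbf 1(t\in I).$$
Then $|\phi_I|\le1$ and $\phi_I(u,\cdot)=\pm\Lambda_I+\phi_{I'}(u,\cdot)$, where $I'$ is the half containing $u$ and the sign is $+$ for the left half.

Fix a branch $I_0\supset\dots\supset I_J$, and abbreviate the subscript $I_j$ to $j$. Let $\mathcal M$ be the sum of $|a_i|$ over all indices removed along this branch. Expanding each summand of $\sqrt T\beta_d$ until its index is removed or leaves the branch, we get
$$\sqrt T\sup_{I_J}|\beta_d-B|\le\sum_{j<J}|\xi_j-\sqrt{s_j}Z_j|+\mathcal M+\sqrt{Q_J}\,\Theta+2\|B_{I_J}\|. \tag{4.12}$$
Here $\sqrt{Q_J}\,\Theta$ is the uniform norm of $\sum_{i\in S_J}a_i\phi_{I_J}(U_i,\cdot)$, with $\Theta:=0$ if $Q_J=0$. Given $\mathcal G_J$, the variable $\Theta$ obeys the tail bound (4.1).

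Each class is removed at most once along the branch. Let $D_\nu$ be the number of removed indices of class $\nu$. These numbers are independent, since they depend on disjoint sets of the $U_i$. If $D_\nu=l\ge1$, then the longest $I_j$ with $s_j<le^\nu$ contains at least $l$ points of class $\nu$. Their expected number there is at most $le^{-8\nu}$. Hence
$$P(D_\nu=l)\le(le^{-8\nu})^l/l!\le e^{-7\nu l}.$$
As $\mathcal M\le\sum_\nu2\nu D_\nu$, it follows that
$$Ee^{\mathcal M}\le\prod_{\nu\ge1}\Big(1+\sum_{l\ge1}e^{-5\nu l}\Big)\le2. \tag{4.13}$$

Put $y_j:=\sqrt{Q_j+s_j}-\sqrt{2s_j}$, so that $y_0=0$ and $|\sqrt{Q_j}-\sqrt{s_j}|\le3|y_j|$. If $Q_j\ge s_j/4$, apply the first bound of (4.10), together with (4.11). Otherwise $\sqrt{Q_j}\le3|y_j|$, and we apply the second. In both cases, and trivially when $Q_j=0$,
$$|\xi_j-\sqrt{s_j}Z_j|\le C(1+Z_j^2+y_j^2). \tag{4.14}$$

It remains to control the $y_j$. Let
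$$\zeta_j:=(Q_j+s_j)^{-1/2}\sum_{i\in S_j}\varepsilon_{i,j}a_i^2.$$
By (4.11) and Hoeffding's inequality, $E(e^{c\zeta_j^2}\mid\mathcal G_j)\le2$. If $P_{j+1}$ is the sum of $a_i^2$ over the indices removed at $I_{j+1}$, then
$$Q_{j+1}+s_{j+1}=\tfrac12(Q_j+s_j)\pm\tfrac12\zeta_j\sqrt{Q_j+s_j}-P_{j+1}.$$
Taking square roots gives
$$\big|y_{j+1}-y_j/\sqrt2\big|\le|\zeta_j|+\sqrt2\,P_{j+1}/\sqrt{s_j}.$$
By the Cauchy–Schwarz inequality and (4.11), $P_{j+1}^2$ is at most $Cs_j$ times the sum of $|a_i|$ over the indices removed at $I_{j+1}$. The recursion contracts by the factor $1/\sqrt2$, so
$$\sum_{j\le J}y_j^2\le C\Big(\sum_{j<J}\zeta_j^2+\mathcal M\Big). \tag{4.15}$$

*Step 4: conclusion.* We have $\sqrt{Q_J}\le|y_J|+2$. By (4.14) and (4.15), the right side of (4.12) is therefore at most $C\Xi$, where
$$\Xi:=J+\sum_{j<J}(Z_j^2+\zeta_j^2)+\mathcal M+\Theta^2+\|B_{I_J}\|^2.$$
Hölder's inequality, (4.13) and successive conditioning give $Ee^{c\Xi}\le C^J$. Summing over the $2^J$ branches, we obtain $Ee^{c\sqrt T\Delta}\le(2C)^J$. Since $J\le\log_2T$, Markov's inequality completes the proof. $\square$

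### Proof of Lemma 4.3

Let $\mu$ be Lebesgue measure on $(0,1)^N$. Let $\gamma$ be the law of $B$ on the space of continuous functions vanishing at $0$ and $1$. View the error as a function $\Delta(u,y)$ on the product of these two Polish spaces. It is 1-Lipschitz in $y$. It is also lower semicontinuous, being the supremum over $s<\infty$ of the corresponding $L^s[0,1]$ distances, which are continuous.

The $r_j$ are nondecreasing. Define
$$\varphi(x):=\sum_{j\ge1}e^j\,\mathbf 1(x>r_j+2\varepsilon).$$
The cost $\varphi(\Delta)$ is lower semicontinuous, and it suffices to find a coupling with $E\varphi(\Delta)\le1$. By (C), we must show that $\int g\,d\mu-\int f\,d\gamma\le1$ whenever $g,f$ are bounded and continuous and
$$g(u)-f(y)\le\varphi(\Delta(u,y)).$$

Put $g^*(\alpha):=\sup\{t:\mu(g\ge t)\ge\alpha\}$, and define $f^*$ likewise under $\gamma$. Let $\alpha_j:=e^{-2j-2}$ and take $\alpha\in[\alpha_j,1-\alpha_j]$. The set $A:=\{g\ge g^*(\alpha)\}$ has $\mu(A)\ge\alpha$, and $\psi(y):=\inf_{u\in A}\Delta(u,y)$ is 1-Lipschitz. By the definition of $r_j$,
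$$\gamma(\psi\le r_j)\ge\alpha-\varepsilon\alpha_j/2.$$
The derivative of $\Phi^{-1}$ at $a$ is at most $2/\min(a,1-a)$, so
$$\Phi^{-1}(\alpha)-\Phi^{-1}(\alpha-\varepsilon\alpha_j/2)\le2\varepsilon.$$
Therefore (B) gives $\gamma(\psi\le r_j+\varepsilon)\ge\alpha$.

For each $y$ in the latter set, there is $u\in A$ with $\Delta(u,y)\le r_j+2\varepsilon$. For such $y$, we have $f(y)\ge g^*(\alpha)-\sum_{1\le i<j}e^i$. It follows that
$$g^*(\alpha)-f^*(\alpha)\le\sum_{1\le i<j}e^i.$$
Use the least admissible $j$ for each $\alpha\in(0,1)$. It exceeds $i$ on a set of length $2\alpha_i$. Consequently,
$$\int g\,d\mu-\int f\,d\gamma=\int_0^1(g^*-f^*)\,d\alpha\le\sum_{i\ge1}2\alpha_ie^i<1.\qquad\square$$

### Proof of Lemma 4.4

Pearson's statistic $(N/n)\sum z_i^2$ has mean $N-1$ and variance $2(N-1)(1-1/m)$. Hence $E(n^{-1}\sum z_i^2-1)^2\le3/N$, and the first inequality in (4.2) fails with probability at most $3/(\varepsilon^2\log N)$. The third inequality always holds when $m\le N$. When $m>N$, it follows from the first by the Cauchy–Schwarz inequality.

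For the second, put $\lambda:=m/N$ and $Y_i:=z_i^2e^{t_*|z_i|}$. We claim that
$$EY_i^a\le C\,(n/N)\,e^{at_*},\qquad a=1,2. \tag{4.16}$$
If $\lambda\le1$, then $P(w_i=j)\le\lambda^j/j!$ and $\lambda e^{2t_*}\le e^2$, so
$$EY_i^a\le\lambda^{2a}e^{at_*}+\sum_{j\ge1}j^{2a}\frac{(\lambda e^{at_*})^j}{j!}\le C\lambda e^{at_*}.$$
If $\lambda>1$, then $t_*=1$, and (4.16) follows from
$$Ee^{sz_i}\le\exp\big\{\lambda\big(e^{s/\sqrt\lambda}-1-s/\sqrt\lambda\big)\big\}\le C,\qquad|s|\le3.$$

Split $Y_i$, according to the sign of $z_i$, into a nondecreasing and a nonincreasing function of $w_i$. By (D) and (4.16),
$$E\sum_iY_i\le Cne^{t_*},\qquad\operatorname{Var}\sum_iY_i\le2N\,EY_1^2\le Cne^{2t_*}.$$
By Chebyshev's inequality, the second inequality in (4.2) fails with probability at most $C/n$. $\square$
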